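\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title[Complexity of phase (norm) retrieval by hyperplanes]{The complexity of phase (norm) retrieval by hyperplanes in real $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how complicated phase and norm retrieval by infinitely many hyperplanes can be in real $\ell^2$. Keep a sequence of hyperplanes fixed and rotate one more. We show that the sets of angles at which such a family does norm retrieval, or phase retrieval, are exactly the coanalytic sets. So neither property has a Borel characterization. For frames of vectors, the corresponding sets are exactly the $G_\delta$ sets.
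Also, given $1<\Lambda<1/A$ and a countable ordinal $\alpha$, we construct a fusion frame of hyperplanes with bounds $A$ and $1$ which does phase retrieval, although no function of the measurements of Baire class $\alpha$ finds $\|x\|^2$ within a factor $\Lambda$. The range of $\Lambda$ is optimal. Arbitrary coanalytic sets and arbitrarily high Baire classes already occur for unweighted fusion frames consisting of lines and a single hyperplane.
\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}, and fusion frames, in which subspaces take the place of vectors, to Casazza and Kutyniok \cite{CK}. The recovery of a signal from magnitudes was posed for frames in \cite{BCE} and studied for projections in \cite{CCPW}. Norm retrieval asks only for the length of the signal. It was isolated in \cite{BCCJW} as the property which lets phase retrieval pass to orthogonal complements, and in particular from vectors to hyperplanes.

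Our starting point is the paper of Akrami, Casazza, Hasankhani Fard and Rahimi \cite{ACHR}. They observe that tight fusion frames do norm retrieval, and that the partition test for vectors is necessary but not sufficient for subspaces. They study hyperplanes and coordinate subspaces in $\RR^n$. In $\ell^2$ they show that a Riesz basis does norm retrieval only if it is orthogonal, and deduce that the norm retrievable families of vectors are not dense. Tran and Huynh \cite{TH} later proved that $n$ hyperplanes in $\RR^n$ with independent normals do norm retrieval only if the normals are orthogonal. We ask how much of this simple behavior survives for hyperplanes in $\ell^2$.

It is known that the hyperplanes orthogonal to a phase retrievable sequence in $\ell^2$ can fail phase retrieval \cite[Theorem 2.7]{BCCHT}. In infinite dimensions, phase retrieval is never Lipschitz stable for frames \cite{CCD}, or for Bessel systems of semidefinite operators \cite{NPSY}. On the other hand, for a phase retrievable frame the recovery map is always continuous \cite[Theorem 3.3]{AG}. We prove the following, for countable families and real scalars.

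\begin{enumerate}
\item For every coanalytic set of angles there is a fusion frame of hyperplanes, as close to tight as we wish and with linearly independent normals, such that adding one rotating hyperplane gives phase retrieval at these angles and fails to give norm retrieval at all others (Theorem \ref{T:angles}). No other sets of angles occur (Theorem \ref{T:upper}). For frames of vectors, exactly the $G_\delta$ sets occur (Theorems \ref{T:finite} and \ref{T:frames}).
\item The norm of a signal may be determined by hyperplanes and yet not be obtainable from the measurements by any prescribed countable number of iterated limits. Such limits may even be unable to improve the estimate given by the fusion frame bounds by a prescribed amount (Theorem \ref{T:baire}).
\item Non-Borel sets of angles and high Baire classes are impossible if all the subspaces are finite dimensional (Theorem \ref{T:finite}). Both become possible as soon as one hyperplane is allowed (Theorem \ref{T:one}).
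\end{enumerate}

We know of no earlier results of this kind in phase retrieval. The closest in spirit is Kaufman's representation of bounded analytic sets as point spectra of operators on separable Banach spaces \cite{Ka}.

We now fix the terminology. Hilbert spaces are real and separable, subspaces are closed, and $P_i$ is the orthogonal projection onto $W_i$. We write $[f]$ for the line spanned by $f$, $f^\perp$ for the hyperplane with normal $f$, and $\{e_j\}$ for the canonical basis of $\ell^2$. Linear independence refers to finite linear combinations. Given orthonormal vectors $h_1,h_2$, we put
\[ h(t)=(\cos t)\,h_1+(\sin t)\,h_2 .\]

\begin{definition}
Subspaces $\{W_i\}$ with weights $v_i>0$ form a \textbf{fusion frame} for $\HH$ with bounds $0<A\le B<\infty$ if
\[ A\|x\|^2\le\sum_i v_i^2\|P_ix\|^2\le B\|x\|^2\quad\mbox{for all }x\in\HH .\]
It is \textbf{unweighted} if all $v_i=1$. Unit vectors form a \textbf{unit norm frame} if their lines form an unweighted fusion frame. They are \textbf{Bessel} if the upper inequality holds.
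\end{definition}

\begin{definition}
The \textbf{data} of $x$ is the sequence $d(x)=(\|P_ix\|)_i$. The family $\{W_i\}$ does \textbf{phase retrieval} if $d(x)=d(y)$ implies $x=\pm y$, and \textbf{norm retrieval} if it implies $\|x\|=\|y\|$. Two nonzero vectors $p,q$ form an \textbf{ambiguous pair} if $\ip{P_ip}{q}=0$ for all $i$. For a family of vectors, these terms refer to the lines they span.
\end{definition}

For a unit vector $f$, the condition $\ip{Pp}{q}=0$ reads
\[ \ip pf\ip qf=0\quad\mbox{for }[f],\qquad \ip pf\ip qf=\ip pq\quad\mbox{for }f^\perp .\]
The identity $\|P(p+q)\|^2-\|P(p-q)\|^2=4\ip{Pp}{q}$ gives the following criterion. It is due to Edidin \cite{Ed} for phase retrieval in $\RR^n$, and is in \cite{BCCHT} for $\ell^2$.

\begin{theorem}\label{T:pairs}
A family of subspaces does phase retrieval if and only if it has no ambiguous pair. It does norm retrieval if and only if every ambiguous pair is orthogonal.
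\end{theorem}

\begin{definition}
A subset of a Polish space $Y$ is \textbf{analytic} if it is the projection of a Borel subset of $Y\times Y'$ for some Polish space $Y'$, and \textbf{coanalytic} if its complement is analytic. A real function on a metric space has \textbf{Baire class} $0$ if it is continuous. For a countable ordinal $\alpha>0$, it has Baire class $\alpha$ if it is the pointwise limit of a sequence of functions of classes less than $\alpha$.
\end{definition}

We use these classical facts, for which see \cite[Sections 13, 14, 22, 24 and 27]{Ke}.

\begin{theorem}\label{T:dst}
Let $Y$ be an uncountable Polish space.
\begin{enumerate}
\item Every analytic subset of $Y$ is the projection of a $G_\delta$ subset of $Y\times\{0,1\}^\NN$. Every Borel subset is the one-to-one projection of such a set.
\item Two disjoint analytic sets can be separated by a Borel set.
\item Every Borel function $Y\to\RR$ has some Baire class. For every countable $\alpha$, some Borel subset of $Y$ is not of the form $\{F>r\}$ with $r\in\RR$ and $F$ of Baire class $\alpha$.
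\item $Y$ has a coanalytic subset which is not Borel. The trees on $\NN$ with no infinite branch form a non-Borel subset of the space of all trees on $\NN$.
\end{enumerate}
\end{theorem}

\section{Phase (norm) retrievable families of subspaces}

This section contains the upper bounds, which follow from standard arguments. The first holds for arbitrary subspaces.

\begin{theorem}\label{T:upper}
Let $\{W_i\}_{i=1}^\infty$ be subspaces of $\ell^2$ and let $h_1,h_2$ be orthonormal.
\begin{enumerate}
\item The set of $t\in[0,\pi)$ for which $\{W_i\}\cup\{h(t)^\perp\}$ does phase (norm) retrieval is coanalytic. The same holds with $[h(t)]$ in place of $h(t)^\perp$.
\item If $\{W_i\}$ does norm retrieval, then $\|x\|=F(d(x))$ for a function $F:\RR^\NN\to\RR$ of some Baire class.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The triples $(t,p,q)$ such that $(p,q)$ is an ambiguous (and non-orthogonal) pair for the enlarged family form a Borel set. By Theorem \ref{T:pairs}, its projection is the set of angles where phase (norm) retrieval fails.

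(2) For rational $r>0$, the sets $\{d(x):\|x\|<r\}$ and $\{d(x):\|x\|\ge r\}$ are analytic and disjoint. Choose a Borel set $B_r$ containing the first and missing the second. Put $F(d)=\inf\{r:d\in B_r\}$, and $F(d)=0$ if there is no such $r$. Then $F$ is Borel and $F(d(x))=\|x\|$.
\end{proof}

For finite dimensional subspaces, weak compactness gives much more. Part (3) below is the analogue of the continuity theorem of Alaifari and Grohs \cite{AG}.

\begin{theorem}\label{T:finite}
Let $\{W_i\}_{i=1}^\infty$ be finite dimensional subspaces of $\ell^2$ and let $h_1,h_2$ be orthonormal.
\begin{enumerate}
\item The set of $t\in[0,\pi)$ for which $\{W_i\}\cup\{[h(t)]\}$ does phase (norm) retrieval is a $G_\delta$ set.
\item If $\{W_i\}$ does norm retrieval, then $\|x\|=\lim_kF_k(d(x))$, where $F_k$ is a continuous function of the first $k$ measurements.
\item If $\{(W_i,v_i)\}$ is a fusion frame doing norm retrieval, then $\|x\|$ is a continuous function of $(v_i\|P_ix\|)_i\in\ell^2$.
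\end{enumerate}
\end{theorem}

\begin{proof}
Each function $x\mapsto\|P_ix\|$ is weakly continuous.

(1) Let $\Pi_k$ be the projection onto the first $k$ coordinates. Norm retrieval fails at $t$ if and only if, for some $k$, there are $x,y$ with the same data for the enlarged family and
\[ \|y\|\le1,\qquad\|x\|\le k,\qquad\|\Pi_kx\|\ge1+1/k .\]
For fixed $k$, these triples $(t,x,y)$ with $t\in[0,\pi]$ form a compact set when $\ell^2$ has its weak topology. Hence the angles of failure form an $F_\sigma$ set. For phase retrieval, use instead the conditions $\|x\|,\|y\|\le1$ and $\|\Pi_k(x+y)\|,\|\Pi_k(x-y)\|\ge1/k$.

(2) Let
\[ F_k(d)=\inf_{y\in\ell^2}\Big(\|y\|+k\sum_{i\le k}\big|\,\|P_iy\|-d_i\big|\Big).\]
These Lipschitz functions increase with $k$, and $F_k(d(x))\le\|x\|$. Let $y_k$ attain the infimum for $d=d(x)$ within $1/k$. A subsequence converges weakly to some $y$, and $d(y)=d(x)$. So $\|x\|=\|y\|\le\lim_kF_k(d(x))$.

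(3) Suppose the weighted data of $x_n$ converge in $\ell^2$ to those of $x$. Then $\{x_n\}$ is bounded, and it suffices to treat a subsequence converging weakly to some $y$. We have $d(y)=d(x)$. The vectors $(v_iP_ix_n)_i$ converge weakly to $(v_iP_iy)_i$ in $\bigoplus_iW_i$, and their norms converge to its norm. So they converge in norm. The lower fusion frame bound gives $x_n\to y$, and hence $\|x_n\|\to\|y\|=\|x\|$.
\end{proof}

It is stated in \cite[Theorem 16]{ACHR} that failure of norm retrieval is an open condition for frames of at most $2n-2$ vectors in $\RR^n$. This would make the corresponding sets of good angles closed. That statement needs a further hypothesis, and we do not use it.

\begin{example}
In $\RR^3$ consider $\{e_1,\ e_1+e_2,\ e_3,\ (\cos t)e_1+(\sin t)e_2\}$. For $t=0$, the pair $(e_2,e_1-e_2)$ is ambiguous and not orthogonal. For $0<t<\pi/4$, the three vectors in the plane $e_3^\perp$ do phase retrieval there, so the four vectors do norm retrieval.
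\end{example}

\section{Hyperplanes}

The plan is to build a Cantor family of signals $x_{(c,s)}$ and unit normals $f$ with
\[ \|x_{(c,s)}\|^2=1+\tau(s)-\delta(c,s),\qquad \ip{x_{(c,s)}}{f}^2=\tau(s)-\mu_f(c),\]
where $\delta$ vanishes exactly on a prescribed $G_\delta$ set. On that set the data depend only on $c$, while the norm depends only on $s$. The main work is to show that the whole Hilbert space contains no other ambiguity. We need several lemmas. The first allows us to work with normals of length less than one.

\begin{lemma}\label{L:lift}
Let $\cG$ be a nonempty subset of the open unit ball of a Hilbert space $E$, with dense span. Let $E'$ be a copy of $\ell^2$, and for each $g\in\cG$ let $\Sigma_g$ be a dense subset of the unit sphere of $E'$. Consider the unit vectors
\begin{equation}\label{E:normals}
f=g+\sqrt{1-\|g\|^2}\;w\in E\oplus E',\qquad g\in\cG,\ w\in\Sigma_g .
\end{equation}
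Let $\kappa\in\RR$ and let $p,q\in E\oplus E'$ be nonzero. Then $\ip pf\ip qf=\kappa$ for all these $f$ if and only if $p,q\in E$ and $\ip pg\ip qg=\kappa$ for all $g\in\cG$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity, let $p',q'$ be the components in $E'$. By density the equation holds for every unit vector $w\in E'$. Its even and odd parts in $w$ give, for every $g\in\cG$,
\[ \ip pg\ip qg+(1-\|g\|^2)\ip{p'}w\ip{q'}w=\kappa,\qquad \ip pg\,q'+\ip qg\,p'=0 .\]
Taking $w\perp p'$ shows $\ip pg\ip qg=\kappa$. Hence $\ip{p'}w\ip{q'}w=0$ for all $w$, so one of $p',q'$ is zero, say $p'$. Then $p$ is a nonzero vector of $E$, and $\ip pg\ne0$ for some $g\in\cG$. The second equation gives $q'=0$.
\end{proof}

\begin{remark}\label{R:pair}
If $k_1,k_2\in E$ have a Gram matrix $\Gamma$ with $\|\Gamma\|<1$, there are independent $w_1,w_2\in E'$ with Gram matrix $I-\Gamma$. Then $h_1=k_1+w_1$ and $h_2=k_2+w_2$ are orthonormal.
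\end{remark}

Our space $E$ comes from the usual reproducing kernel construction \cite{Ar}. Let
\[ D=\{0,1,\dots,9\}^\NN,\qquad S=\{0,1\}^\NN,\qquad X=D\times S .\]
The distance between distinct points $z=(c,s)$ and $z'=(c',s')$ is $10^{-n}$, where $n\ge1$ is the first index with $(c_n,s_n)\ne(c_n',s_n')$. A \textbf{cylinder} of level $n\ge0$ in $D$ or $S$ is obtained by fixing the first $n$ digits. A \textbf{cell} of level $n$ is a product of two such cylinders. There are $20^n$ cells of level $n$, and every open set is the disjoint union of the maximal cells it contains.

Let $\cL$ be the Banach algebra of real Lipschitz functions on $X$, with the norm $\|\varphi\|_\cL=\|\varphi\|_\infty+\mathrm{Lip}(\varphi)$. Functions of $c$ alone or of $s$ alone are regarded as functions on $X$. The algebra $\cL$ contains all locally constant functions, and also
\[ \theta(c)=\pi\sum_{n\ge1}c_n10^{-n},\]
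which maps $D$ onto $[0,\pi]$.

\begin{lemma}\label{L:J}
Let $\eta>0$ and let $\{\psi_j\}_{j=1}^\infty\subset\cL$ include the function $\eta2^{-n}\one_V$ for every $n\ge0$ and every cell $V$ of level $n$. Put
\[ x_z=(\psi_j(z))_{j},\qquad K=\{z\in X:x_z\in\ell^2\},\qquad E=\overline{\mathrm{span}}\{x_z\}_{z\in K}\subset\ell^2 .\]
\begin{enumerate}
\item There is a bounded linear map $J:\cL\to E$ with $\ip{x_z}{J\varphi}=\varphi(z)$ for all $z\in K$. It satisfies $J\psi_j=P_Ee_j$.
\item For $p\in E$ write $p(V)=\ip p{J\one_V}$. Let $\supp p$ be the set of points each of whose neighborhoods contains a cell $V$ with $p(V)\ne0$. If $\supp p$ is finite, then $p$ is a linear combination of the sequences $x_z$, $z\in\supp p$. In particular, $\supp p\neq\emptyset$ if $p\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose a base point in every cell. Let $\varphi_n$ be constant on the cells of level $n$ and agree with $\varphi$ at their base points, and let $\varphi_{-1}=0$. On a cell $V$ of level $n$, the function $\varphi_n-\varphi_{n-1}$ has a constant value $\Delta_V$ with $|\Delta_V|\le10^{-n}\|\varphi\|_\cL$. Let $e_V$ be the basis vector corresponding to $\eta2^{-n}\one_V$, and put
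\[ y_n=\eta^{-1}2^n\sum_{V\text{ of level }n}\Delta_Ve_V .\]
Then $\|y_n\|\le\eta^{-1}2^n20^{n/2}10^{-n}\|\varphi\|_\cL=\eta^{-1}(4/5)^{n/2}\|\varphi\|_\cL$. So $J\varphi=P_E\sum_ny_n$ defines a bounded operator, and $\ip{x_z}{J\varphi}=\lim_n\varphi_n(z)=\varphi(z)$ for $z\in K$. A vector of $E$ is determined by its inner products with these $x_z$. Hence $J\psi_j=P_Ee_j$, and $J\varphi_n=P_E(y_0+\dots+y_n)\to J\varphi$.

(2) The set function $V\mapsto p(V)$ is finitely additive on clopen sets. By compactness, it vanishes on every clopen set which misses $\supp p$. So there are numbers $a_z$ with
\[ \ip p{J\varphi}=\sum_{z\in\supp p}a_z\varphi(z)\]
for all locally constant $\varphi$. Since $\varphi_n\to\varphi$ pointwise and $J\varphi_n\to J\varphi$, this holds for all $\varphi\in\cL$. For $\varphi=\psi_j$, the left side is the $j$th coordinate of $p$.
\end{proof}

\begin{lemma}\label{L:signs}
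Let $(a_k)_{k=1}^N$ and $(b_k)_{k=1}^N$ be nonzero vectors with entries in an integral domain containing $\RR$. Suppose that $\big(\sum_k\sigma_ka_k\big)\big(\sum_k\sigma_kb_k\big)=\kappa$ for all $\sigma\in\{\pm1\}^N$. Then
\[ \sum_ka_kb_k=\kappa,\qquad a_kb_l+a_lb_k=0\quad(k\ne l).\]
Moreover, the two vectors have the same support, which has at most two elements.
\end{lemma}

\begin{proof}
The identities follow by comparing the coefficients of $1$ and of $\sigma_k\sigma_l$. If $a_k\ne0=b_k$, they force every $b_l$ to vanish, which is excluded. By symmetry the supports agree. On the common support, the nonzero fractions $a_k/b_k$ are pairwise opposite, so there are at most two of them.
\end{proof}

We now make the construction. It depends on a $G_\delta$ set $G\subset X$ and on numbers $0<\gamma<1$, $\beta\ge0$ and $0<u\le u'$ with
\begin{equation}\label{E:param}
(\gamma^{-2}+\beta^2-1)(u'+2u)<1 .
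\end{equation}
Define
\[ \tau(s)=u+u's_1+u\sum_{n\ge2}s_n10^{-n}.\]
Then $\tau\in\cL$ and $u\le\tau\le u'+2u$. Also, $\tau$ is strictly increasing for the lexicographic order, so it maps the cylinders of any one level into disjoint closed intervals. Choose $\eta>0$ so small that
\[ \rho=1-\tfrac{11}6\eta^2-(\gamma^{-2}+\beta^2-1)\tau \]
is positive on $X$.

Write $X\setminus G$ as a countable union of closed sets. Let $C_1,C_2,\dots$ list the intersections of these closed sets with all cells, and put
\[ \delta=\eta^2\sum_{j\ge1}3^{-j}\one_{C_j}.\]
Then $\delta=0$ on $G$. The value $\delta(z)$ determines which $C_j$ contain $z$. If $z\notin G$ and $z'\ne z$, some $C_j$ contains $z$ and not $z'$. Therefore
\begin{equation}\label{E:delta}
\mbox{for }z\ne z',\qquad\delta(z)=\delta(z')\iff z,z'\in G .
\end{equation}

We apply Lemma \ref{L:J} to the following list of Lipschitz functions:
\begin{itemize}
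\item $\eta2^{-n}\one_V$, for every $n\geq 0$ and every cell $V$ of level $n$;
\item $\eta3^{-j/2}\one_V$, for every $j\ge1$ and every maximal cell $V$ of $X\setminus C_j$;
\item $\gamma^{-1}\sqrt\tau$, \ $\beta\sqrt\tau\cos\theta$, \ $\beta\sqrt\tau\sin\theta$ \ and \ $\sqrt\rho$.
\end{itemize}
The squares in the three lines add up to $\frac43\eta^2$, to $\frac12\eta^2-\delta$, and to $1-\frac{11}6\eta^2+\tau$. So $K=X$, and
\begin{equation}\label{E:norm}
\|x_z\|^2=1+\tau(s)-\delta(z),\qquad z=(c,s).
\end{equation}

By Lemma \ref{L:J}(1), $\|J\sqrt\tau\|\le\gamma<1$. By the binomial series in $\cL$, the map $\mu\mapsto\sqrt{\tau-\mu}$ is continuous at $0$. So we can fix $0<r<\min(u,1/2)$ such that
\[ g_\mu=J\sqrt{\tau-\mu}\]
has norm less than one whenever $\|\mu\|_\cL<r$. Define the countable set
\[ \cG=\{g_\mu:\ \mu:D\to\mathbb Q\mbox{ is locally constant},\ \|\mu\|_\cL<r\}.\]

\begin{definition}
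Let $z=(c,s)$ and $z'=(c,s')$ be distinct points with the same first coordinate. A \textbf{twin pair} over $z,z'$ is a pair
\[ p=a(x_z+\sigma x_{z'}),\qquad q=b(x_z-\sigma x_{z'}),\qquad ab\ne0,\quad\sigma=\pm1 .\]
\end{definition}

The vectors $x_z,x_{z'}$ are independent, so $p,q\ne0$. For every vector $y$ we have
\begin{equation}\label{E:twin}
\begin{aligned}
\ip py\ip qy&=ab\big(\ip{x_z}y^2-\ip{x_{z'}}y^2\big),\\
\ip pq&=ab\big(\tau(s)-\tau(s')-\delta(z)+\delta(z')\big).
\end{aligned}
\end{equation}

The next lemma is the key step. The set $\cG$ uses only positive square roots. Analytic continuation supplies all the other choices of signs, as in the classical proof that distinct square root functions are linearly independent.

\begin{lemma}\label{L:rigid}
Let $p,q\in E$ be nonzero. The product $\ip pg\ip qg$ has the same value $\kappa$ for all $g\in\cG$ if and only if $(p,q)$ is a twin pair. In this case $\kappa=ab(\tau(s)-\tau(s'))\ne0$. In particular, $\cG$ has dense span in $E$.
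\end{lemma}

\begin{proof}
For a twin pair, \eqref{E:twin} gives the stated value, because $\mu$ depends only on $c$. The last assertion follows from the others by taking $p=q\perp\cG$. Now assume the product is constant. We argue in three steps.

\smallskip
\noindent\emph{Step 1: Continuation.}
Use the holomorphic branch of the square root on $\CC\setminus\{iy:y\ge0\}$ which is positive on the positive axis. It is purely imaginary on the negative axis. The set
\[ \Omega=\CC\setminus\{t-iy:\ t\in\tau(S),\ y\ge0\}\]
is open. It is connected, since each of its points is joined to the upper half plane by a vertical segment. For $\zeta\in\Omega$, the functions $\sqrt{t-\zeta}$ and $(t-\zeta)^{-1}$ are smooth for $t$ near the compact set $\tau(S)$. So $\sqrt{\tau-\zeta}$ and $(\tau-\zeta)^{-1}$ lie in the complexification of $\cL$. The binomial series shows that $\zeta\mapsto\sqrt{\tau-\zeta}$ is holomorphic with values in this algebra.

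Extend $\varphi\mapsto\ip p{J\varphi}$ complex linearly, and for a cell $V$ put
\[ \widehat p_V(\zeta)=\big\langle p,J\big(\one_V\sqrt{\tau-\zeta}\,\big)\big\rangle,\qquad\zeta\in\Omega .\]
Define $\widehat q_V$ in the same way. These functions are holomorphic. They are real for real $\zeta<\min_V\tau$, and purely imaginary for real $\zeta>\max_V\tau$. As $\zeta\to-\infty$, we have $\sqrt{\tau-\zeta}/\sqrt{-\zeta}\to1$ in $\cL$. Hence
\begin{equation}\label{E:nonzero}
p(V)\ne0\ \Rightarrow\ \widehat p_V\not\equiv0,\qquad q(V)\ne0\ \Rightarrow\ \widehat q_V\not\equiv0 .
\end{equation}

\smallskip
\noindent\emph{Step 2: Changing signs.}
Fix a level $n$. Take one variable $\zeta_U\in\Omega$ for each cylinder $U\subset D$ of level $n$. For a cell $V$ of level $n$, let $U(V)$ be its projection to $D$. Call a choice of signs $(\sigma_V)$ \emph{valid} if
\begin{equation}\label{E:valid}
\Big(\sum_V\sigma_V\widehat p_V(\zeta_{U(V)})\Big)\Big(\sum_V\sigma_V\widehat q_V(\zeta_{U(V)})\Big)=\kappa
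\end{equation}
on the connected open set $\Omega^{10^n}$. By the identity theorem, it is enough to have \eqref{E:valid} on a product of nonempty open real intervals.

If the $\zeta_U$ are small rational numbers and $\mu=\sum_U\zeta_U\one_U$, then $g_\mu\in\cG$. With all signs positive, the left side of \eqref{E:valid} is then $\ip p{g_\mu}\ip q{g_\mu}$. By continuity, this choice of signs is valid.

Fix $U$, and list the cells $V_1,\dots,V_{2^n}$ which project to $U$ in increasing order of $\tau$. Given $k$, let $\zeta_U$ range over the real interval $(\max_{V_k}\tau,\ \min_{V_{k+1}}\tau)$, whose right endpoint is $+\infty$ if $k=2^n$. Let all the other variables range over the negative axis. In \eqref{E:valid}, the terms belonging to $V_1,\dots,V_k$ are then purely imaginary, and all other terms are real. Complex conjugation shows that a valid choice remains valid when we reverse the signs of $V_1,\dots,V_k$. Doing this for $k$ and for $k-1$ reverses the sign of $V_k$ alone. So every choice of signs is valid.

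\smallskip
\noindent\emph{Step 3: The supports.}
By additivity, a cell with $p(V)\ne0$ contains such a cell of every higher level, and likewise for $q$. So by Lemma \ref{L:J}(2) and \eqref{E:nonzero}, the vectors $(\widehat p_V)_V$ and $(\widehat q_V)_V$ are nonzero for all large $n$. Apply Lemma \ref{L:signs} in the ring of holomorphic functions on $\Omega^{10^n}$. It follows that at most two cells of each large level have $p(V)\ne0$ or $q(V)\ne0$. Three points in $\supp p\cup\supp q$ would give three such cells at every large level. Hence, by Lemma \ref{L:J}(2), there are distinct points $z=(c,s)$ and $z'=(c',s')$ with
\[ p=ax_z+a'x_{z'},\qquad q=bx_z+b'x_{z'},\qquad a\ne0 .\]
Take $n$ so large that $z,z'$ lie in different cells $V,V'$, and that $U(V)\ne U(V')$ if $c\ne c'$. Then $\widehat p_V(\zeta)=a\sqrt{\tau(s)-\zeta}$, similar formulas give $\widehat q_V,\widehat p_{V'},\widehat q_{V'}$, and the other terms vanish. Lemma \ref{L:signs} now gives $b\ne0$, $ab'+a'b=0$, and
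\[ ab\big(\tau(s)-\zeta_{U(V)}\big)+a'b'\big(\tau(s')-\zeta_{U(V')}\big)\equiv\kappa .\]
This forces $U(V)=U(V')$ and $a'b'=-ab$. So $c=c'$. With $\sigma=a'/a$ we get $b'=-\sigma b$ and $\sigma^2=1$. Thus $(p,q)$ is a twin pair.
\end{proof}

Let $\HH=E\oplus E'$, which we identify with $\ell^2$. Let $\{f_i\}_{i=1}^\infty$ list the vectors \eqref{E:normals}, for our set $\cG$ and any choice of countable dense sets $\Sigma_g$.

\begin{proposition}\label{P:family}
The vectors $\{f_i\}$ do phase retrieval, and the hyperplanes $W_i=f_i^\perp$ have the following properties.
\begin{enumerate}
\item Their ambiguous pairs are exactly the twin pairs over points $z,z'\in G$. None of these pairs is orthogonal.
\item For $z=(c,s)\in G$ we have $\|x_z\|^2=1+\tau(s)$ and $\|P_ix_z\|^2=1+\mu_i(c)$, where $\mu_i$ is locally constant and $\|\mu_i\|_\cL<1/2$.
\item If $0<A<1-\gamma^2$, there are weights with $\sum_iv_i^2=1$ for which $\{(W_i,v_i)\}$ is a fusion frame with bounds $A$ and $1$.
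\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas \ref{L:lift} and \ref{L:rigid}, nonzero vectors $p,q\in\HH$ make $\ip p{f_i}\ip q{f_i}$ independent of $i$ exactly when they form a twin pair. The common value is then $ab(\tau(s)-\tau(s'))$. It is not zero, so $\{f_i\}$ does phase retrieval.

(1) The pair is ambiguous for the hyperplanes exactly when this value equals $\ip pq$. By \eqref{E:twin} and \eqref{E:delta}, this means $z,z'\in G$.

(2) If $f_i$ comes from $g_{\mu_i}$, then $\ip{x_z}{f_i}^2=\tau(s)-\mu_i(c)$. Subtract this from \eqref{E:norm}.

(3) Choose $N$ with $\gamma^2+3/N\le1-A$. If $w_1,\dots,w_N\in E'$ are orthonormal, the vectors $g_0+\sqrt{1-\|g_0\|^2}\,w_k$ have a Gram matrix of norm at most $N\gamma^2+1$. By density, some $N$ of the $f_i$ have a Gram matrix of norm at most $N\gamma^2+2$. Give each of them the weight $v_i^2=1/(N+1)$, and distribute the remaining mass $1/(N+1)$ among all other indices. Then
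\[ 0\le\sum_iv_i^2\ip x{f_i}^2\le\frac{N\gamma^2+3}{N+1}\|x\|^2\le(1-A)\|x\|^2 .\]
Since $\sum_iv_i^2\|P_ix\|^2=\|x\|^2-\sum_iv_i^2\ip x{f_i}^2$, the bounds follow.
\end{proof}

We come to the two main results.

\begin{theorem}\label{T:angles}
Let $\Theta\subset[0,\pi)$ be coanalytic and let $0<A<1$. There are linearly independent unit vectors $h_1,h_2,f_1,f_2,\dots$ in $\ell^2$, with $h_1\perp h_2$, such that:
\begin{enumerate}
\item $\{f_i\}$ does phase retrieval, and $\{f_i^\perp\}$ with suitable weights is a fusion frame with bounds $A$ and $1$;
\item $\{f_i^\perp\}\cup\{h(t)^\perp\}$ does phase retrieval for every $t\in\Theta$;
\item $\{f_i^\perp\}\cup\{h(t)^\perp\}$ fails norm retrieval for every $t\in[0,\pi)\setminus\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $Z=\{c\in D:\theta(c)\in[0,\pi)\setminus\Theta\}$ is analytic. By Theorem \ref{T:dst}(1), it is the projection of a $G_\delta$ set $G_0\subset D\times S$. Let
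\[ G=\{(c,0s):(c,s)\in G_0\}\cup\{(c,1s):(c,s)\in G_0\},\]
where $0s$ and $1s$ are obtained by putting one digit in front of $s$. This is a $G_\delta$ set. Its fiber over $c$ has at least two points if $c\in Z$, and is empty otherwise. Run the construction with this $G$, with $\gamma^2<1-A$ and $\beta=2$, and with $u=u'$ small enough for \eqref{E:param}.

By Lemma \ref{L:J}(1), the vectors $k_1=J(\sqrt\tau\cos\theta)$ and $k_2=J(\sqrt\tau\sin\theta)$ are projections of two orthogonal vectors of length $1/2$. Let $h_1=k_1+w_1$ and $h_2=k_2+w_2$ be as in Remark \ref{R:pair}. Then
\begin{equation}\label{E:rot}
\ip{x_{(c,s)}}{h(t)}=\sqrt{\tau(s)}\,\cos(\theta(c)-t).
\end{equation}
To choose the sets $\Sigma_g$, enumerate the pairs consisting of a vector $g\in\cG$ and a member of a countable base for the unit sphere of $E'$. For each pair, put into $\Sigma_g$ a point of the given open set outside the span of $w_1,w_2$ and the points chosen earlier. Then $h_1,h_2,f_1,f_2,\dots$ are independent, because their components in $E'$ are. Proposition \ref{P:family} gives (1).

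An ambiguous pair for the enlarged family must be a twin pair over two points $(c,s),(c,s')\in G$. Such pairs exist exactly for $c\in Z$. For each of them, \eqref{E:twin} and \eqref{E:rot} give
\[ \ip p{h(t)}\ip q{h(t)}=\ip pq\cos^2(\theta(c)-t),\qquad\ip pq\ne0 .\]
Since $t,\theta(c)\in[0,\pi)$, the pair is ambiguous for $h(t)^\perp$ exactly when $t=\theta(c)$. Now $\theta(Z)=[0,\pi)\setminus\Theta$. So there is no ambiguous pair if $t\in\Theta$, and there is a non-orthogonal one if $t\notin\Theta$. Theorem \ref{T:pairs} gives (2) and (3).
\end{proof}

\begin{corollary}\label{C:nonborel}
The sequences of unit vectors in $\ell^2$ whose orthogonal hyperplanes do phase (norm) retrieval do not form a Borel set. This holds for the product topology, and also for the topology of the distance $\sum_i\|f_i-f_i'\|$ used in \cite{ACHR}.
\end{corollary}

\begin{proof}
Take $\Theta$ coanalytic and not Borel. The map $t\mapsto(h(t),f_1,f_2,\dots)$ is continuous in both topologies, and the preimage of the set in question is $\Theta$.
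\end{proof}

\begin{remark}
The necessary condition of \cite[Theorem 9]{ACHR} says that if the subspaces are divided into two groups, and $x$ is orthogonal to one group and $y$ to the other, then $x\perp y$. Any three or more distinct hyperplanes satisfy it, since $x=0$ or $y=0$. So in $\ell^2$ it cannot be turned into a characterization by adding any Borel condition.
\end{remark}

\begin{example}
With $\Theta=\mathbb Q\cap[0,\pi)$, we get hyperplanes which do phase retrieval at every rational angle and fail norm retrieval at every irrational angle. By Theorem \ref{T:finite} and the Baire category theorem, vectors cannot behave in this way.
\end{example}

The second result concerns the recovery itself. For a fusion frame with bounds $A$ and $1$, the function $F(d)=\sum_iv_i^2d_i^2$ satisfies
\[ A\|x\|^2\le F(d(x))\le\|x\|^2 .\]
For $A=1$ this is the reason that tight fusion frames do norm retrieval \cite[Theorem 10]{ACHR}. For $A<1$ it finds $\|x\|^2$ within a factor $1/A$. We show that no fixed Baire class can guarantee a better factor, even when the data determine $x$ up to sign.

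\begin{theorem}\label{T:baire}
Let $1<\Lambda<1/A$ and let $\alpha$ be a countable ordinal. There is a fusion frame of hyperplanes for $\ell^2$, with bounds $A$ and $1$, which does phase retrieval and has the following property. No function $F$ of Baire class $\alpha$ on $\{d(x):x\in\ell^2\}\subset\ell^\infty$ satisfies
\begin{equation}\label{E:approx}
\Lambda^{-1}\|x\|^2\le F(d(x))\le\|x\|^2\quad\mbox{for all }x\in\ell^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{T:dst}(3), choose a Borel set $Z\subset D$ which is not a strict superlevel set of any function of Baire class $\alpha$. By Theorem \ref{T:dst}(1), there are $G_\delta$ sets $G_1,G_0\subset D\times S$ which project one-to-one onto $Z$ and $D\setminus Z$, respectively. Let
\[ G=\{(c,1s):(c,s)\in G_1\}\cup\{(c,0s):(c,s)\in G_0\}.\]
This $G_\delta$ set has exactly one point $z(c)$ over each $c\in D$.

Take $\beta=0$, and choose $u'$ and $\gamma$ with
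\[ \Lambda<1+u'<\frac1{1-\gamma^2}<\frac1A .\]
Then $(\gamma^{-2}-1)u'<1$. So for small $u$ we have both \eqref{E:param} and $\Lambda(1+2u)<1+u'$. Proposition \ref{P:family} gives a fusion frame with bounds $A$ and $1$. There are no twin pairs over points of $G$, so it does phase retrieval.

By Proposition \ref{P:family}(2),
\[ \omega(c):=d(x_{z(c)})=\big(\sqrt{1+\mu_i(c)}\,\big)_i .\]
Since $\|\mu_i\|_\cL<1/2$ for all $i$, the map $\omega:D\to\ell^\infty$ is continuous. On the other hand,
\begin{equation}\label{E:gap}
\|x_{z(c)}\|^2\ge1+u'\quad(c\in Z),\qquad\|x_{z(c)}\|^2\le1+2u\quad(c\notin Z).
\end{equation}
If $F$ satisfies \eqref{E:approx}, it follows that $Z=\{F\circ\omega>1+2u\}$. If $F$ had Baire class $\alpha$, so would $F\circ\omega$, contrary to the choice of $Z$.
\end{proof}

Since $\sum_iv_i^2=1$, the $\ell^\infty$ topology on the data is finer than both the weighted $\ell^2$ topology and the product topology. So the theorem holds for these topologies too. By Theorem \ref{T:upper}(2), the fusion frame has to depend on $\alpha$.

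\begin{remark}
Suppose that $F$ is computed by a deterministic algorithm which reads finitely many exact measurements, chosen adaptively, and then applies an arbitrary function to them. Each coordinate of $\omega$ is locally constant, so $F\circ\omega$ is locally constant. Hence Theorem \ref{T:baire} remains true if all such $F$ are admitted to class $0$. For infinite $\alpha$, no finite number of nested limits of such algorithms achieves \eqref{E:approx}. In the language of \cite{BCHNS}, computing the norm then has infinite solvability complexity index.
\end{remark}

\section{Lines, one hyperplane and coordinate subspaces}

We first show that Theorem \ref{T:finite} is sharp, both in its hypothesis and in its description of the angles. For this we need a version of Lemma \ref{L:lift} for lines.

\begin{lemma}\label{L:lines}
Let $\cG'$ be a countable set with dense span in a Hilbert space $E$, and let $\{\xi_k\}_{k=1}^\infty$ be an orthonormal basis for $E'$. There is a Bessel sequence of unit vectors $\{l_i\}$ in $E\oplus E'$, containing every $\xi_k$, such that:
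\begin{enumerate}
\item each $P_El_i$ is a scalar multiple of a vector in $\cG'\cup\{0\}$, and $\sum_i\|P_El_i\|^2<\infty$;
\item the ambiguous pairs of $\{l_i\}$ are the pairs of nonzero $p,q\in E$ with $\ip pg\ip qg=0$ for all $g\in\cG'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{y_k\}$ list the vectors $g+w$, where $g\in\cG'\cup\{0\}$ and $w$ runs over a countable dense subset of $E'$. Choose $\epsilon_k>0$ with $\epsilon_k\|y_k\|\le2^{-k}$. Let $\{l_i\}$ consist of the normalizations of $\xi_k$ and $\xi_k\pm\epsilon_ky_k$. This sequence is Bessel and satisfies (1). The pairs described in (2) are clearly ambiguous.

Conversely, let $(p,q)$ be ambiguous. The polynomial $\lambda\mapsto\ip p{\xi_k+\lambda y_k}\ip q{\xi_k+\lambda y_k}$ has degree at most two and three zeros, so $\ip p{y_k}\ip q{y_k}=0$. By density,
\[ \ip p{g+w}\ip q{g+w}=0\quad\mbox{for all }g\in\cG'\cup\{0\},\ w\in E'.\]
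Taking $g=0$, we may assume $p\in E$. Choose $g\in\cG'$ with $\ip pg\ne0$. Then $\ip q{g+w}=0$ for all $w$, so $q\in E$. Finally take $w=0$.
\end{proof}

\begin{theorem}\label{T:one}
Consider unweighted fusion frames for $\ell^2$ which consist of one hyperplane and countably many lines.
\begin{enumerate}
\item For every coanalytic $\Theta\subset[0,\pi)$ there are such a fusion frame $\{W_i\}$ and orthonormal $h_1,h_2$ so that $\{W_i\}\cup\{[h(t)]\}$ does phase retrieval for $t\in\Theta$ and fails norm retrieval for $t\in[0,\pi)\setminus\Theta$.
\item For every countable $\alpha$ there is such a fusion frame which does phase retrieval, but for which $\|x\|$ is not a function of Baire class $\alpha$ of $d(x)\in\ell^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the vectors $x_z$ and the space $E$ of the construction in Section 3. Let $\cG'$ consist of the vectors $J(\sigma\one_{U\times S})$, where $\sigma:X\to\{\pm1\}$ is locally constant and $U\subset D$ is a cylinder. Its span contains every $J\one_V$, so it is dense by Lemma \ref{L:J}(2). Let $\{l_i\}$ be given by Lemma \ref{L:lines}.

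The ambiguous pairs of $\{l_i\}$ are exactly the twin pairs. Indeed, twin pairs are ambiguous by \eqref{E:twin}. Conversely, for an ambiguous pair, the case $U=D$ gives
\[ \Big(\sum_V\sigma_Vp(V)\Big)\Big(\sum_V\sigma_Vq(V)\Big)=0\]
at every level and for all signs. As in Step 3 of Lemma \ref{L:rigid}, Lemma \ref{L:signs} yields $p=ax_z+a'x_{z'}$ and $q=bx_z+b'x_{z'}$ with $z\ne z'$, $ab\ne0$, $ab'+a'b=0$ and $ab+a'b'=0$. If the first coordinates of $z$ and $z'$ were different, a cylinder $U$ containing only that of $z$ would give $ab=0$. So $(p,q)$ is a twin pair.

Add to the lines $[l_i]$ the hyperplane $W_0$ with normal $f=g_0+\sqrt{1-\|g_0\|^2}\,\xi_1$. Since $\ip f{\xi_1}\ne0$, the quantity $\|P_0x\|^2+\ip x{\xi_1}^2$ dominates a positive multiple of $\|x\|^2$. So we have an unweighted fusion frame. Since $\ip{x_z}f^2=\tau(s)$, formulas \eqref{E:twin} and \eqref{E:delta} show that its ambiguous pairs are the twin pairs over points of $G$.

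(1) Use the parameters from the proof of Theorem \ref{T:angles}, and replace the pair $(h_1,h_2)$ from that proof by $(h_2,-h_1)$. A twin pair over $(c,s),(c,s')\in G$ now has
\[ \ip p{h(t)}\ip q{h(t)}=\ip pq\sin^2(\theta(c)-t).\]
This vanishes exactly when $t=\theta(c)$, and we conclude as before.

(2) Use the parameters from the proof of Theorem \ref{T:baire}, with any admissible $A$ and $\Lambda$. There are no ambiguous pairs. We have $\|P_0x_{z(c)}\|=1$. By Lemma \ref{L:lines}(1), each $|\ip{x_{z(c)}}{l_i}|$ is a constant multiple of some $\one_U(c)$, and is at most $\|P_El_i\|\sup_z\|x_z\|$. So $c\mapsto d(x_{z(c)})$ is continuous into $\ell^2$. By \eqref{E:gap}, $Z=\{c:\|x_{z(c)}\|>\sqrt{1+2u}\}$, and the claim follows from the choice of $Z$.
\end{proof}

\begin{theorem}\label{T:frames}
For every $G_\delta$ set $\Theta\subset[0,\pi)$ there are a unit norm frame $\{f_i\}$ for $\ell^2$ and orthonormal $h_1,h_2$ so that $\{f_i\}\cup\{h(t)\}$ does phase retrieval for $t\in\Theta$ and fails norm retrieval for $t\in[0,\pi)\setminus\Theta$.
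\end{theorem}

\begin{proof}
The set $\{(c,s):\theta(c)\in[0,\pi)\setminus\Theta\}$ is an increasing union of closed sets $K_j$. Apply Lemma \ref{L:J} to the functions $2^{-n}\one_V$ for all cells $V$ of all levels $n$, together with the functions $\one_V$ for every $j$ and every maximal cell $V$ of $X\setminus K_j$. The sum of their squares at $z$ is $\frac43+\#\{j:z\notin K_j\}$. So $K=\bigcup_jK_j$.

In $E\oplus E$, let $\cG_0$ consist of the following vectors:
\begin{itemize}
\item $(g,0)$ and $(0,g)$, where $g$ runs over a countable dense subset of $E$ which contains an orthonormal basis;
\item $(J\one_V,J\one_{V'})$, where $V,V'$ are disjoint cells.
\end{itemize}
The first group forces an ambiguous pair to have the form $(p,0),(0,q)$, up to order. The second group gives $p(V)q(V')=0$ for disjoint cells. Hence $\supp p=\supp q=\{z\}$ for one point $z$. By Lemma \ref{L:J}(2), $p$ and $q$ are nonzero multiples of $x_z$, and so $z\in K$. Conversely, all such pairs are ambiguous.

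Apply the invertible operator $T(g,g')=(g,g'-g)$, whose adjoint is $T^*(y,y')=(y-y',y')$. Up to order and scalar multiples, the ambiguous pairs of $T\cG_0$ are
\begin{equation}\label{E:last}
(x_z,0),\ (x_z,x_z),\qquad z\in K .
\end{equation}
None of them is orthogonal. Use Lemma \ref{L:lines} with $T\cG_0\subset E\oplus E$. The set $T\cG_0$ contains a Riesz basis for $E\oplus E$, which we normalize and add to $\{l_i\}$. This gives a unit norm frame for $(E\oplus E)\oplus E'$ whose ambiguous pairs are still \eqref{E:last}.

Finally, apply Remark \ref{R:pair} to $k_1=\epsilon(J\sin\theta,0)$ and $k_2=-\epsilon(J\cos\theta,0)$ with $\epsilon>0$ small. Both vectors in \eqref{E:last} have inner product $\epsilon\sin(\theta(c)-t)$ with $h(t)$. So one of these pairs remains ambiguous exactly when $t\in[0,\pi)\setminus\Theta$.
\end{proof}

Our last result concerns the coordinate subspaces $W_i=\overline{\mathrm{span}}\{e_j\}_{j\in I_i}$. By \cite[Theorem 11]{ACHR}, such subspaces of $\RR^n$ do norm retrieval if a signed sum of the $\one_{I_i}$ is a positive constant. In $\ell^2$, a condition of this type is a characterization when each coordinate is used at most twice. When three uses are allowed, no Borel condition is. The proof uses the standard devices of half-integral rounding and reduction from trees.

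\begin{theorem}
Let $I_i\subset\NN$ and $W_i=\overline{\mathrm{span}}\{e_j\}_{j\in I_i}$ for $i\in\NN$.
\begin{enumerate}
\item If every $j$ lies in at most two of the $I_i$, then $\{W_i\}$ does norm retrieval if and only if $\sum_i\epsilon_i\one_{I_i}\equiv2$ for some $\epsilon_i\in\{0,1,2\}$.
\item Among the sequences $(I_i)$ in which every $j$ lies in one, two or three sets, those which give norm retrieval do not form a Borel set in the product topology.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $a\in\ell^1$ has the form $a_j=x_j^2-y_j^2$ with $x,y\in\ell^2$. So norm retrieval means that every $a\in\ell^1$ whose sum over each $I_i$ is zero has total sum zero.

(1) Sufficiency is clear. Assume norm retrieval, and consider the finitely supported sequences $m_j=(\one_{I_i}(j))_i$. Every finite linear relation among them has coefficient sum zero. So there is a linear functional on the finitely supported sequences which equals $2$ on every $m_j$. That is, $\sum_i\lambda_i\one_{I_i}\equiv2$ for some real $\lambda_i$. Each equation of this system has the form $\lambda_i=2$ or $\lambda_i+\lambda_k=2$. The numbers $\epsilon_i=1+\mathrm{sign}(\lambda_i-1)$ satisfy the same equations.

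(2) Index the coordinates by the pairs $(\nu,k)$, where $\nu$ is a finite sequence of natural numbers and $k\in\{1,2,3\}$. Let $\mathcal T$ be a tree on $\NN$, and let $\mathcal T_\nu$ be the set of one-term extensions of $\nu$ which lie in $\mathcal T$. For every $\nu$ take the three sets
\[ \{(\nu,1),(\nu,2)\},\qquad\{(\nu,1),(\nu,3)\},\qquad\{(\nu,1)\}\cup(\mathcal T_\nu\times\{2,3\}).\]
They depend continuously on $\mathcal T$, and each coordinate is used one to three times. The sums of $a\in\ell^1$ over all these sets vanish exactly when
\[ a_{\nu,2}=a_{\nu,3}=-a_{\nu,1},\qquad a_{\nu,1}=2\sum_{\nu'\in\mathcal T_\nu}a_{\nu',1}\qquad\mbox{for all }\nu .\]
If $a_{\nu,1}\neq0$, then $a_{\nu',1}\ne0$ for some $\nu'\in\mathcal T_\nu$. So a nonzero solution produces an infinite branch. Conversely, given an infinite branch, put $a_{\nu,1}=2^{-|\nu|}$ along it and $a_{\nu,1}=0$ elsewhere. This defines a solution with total sum $-2$. Hence we have norm retrieval exactly when $\mathcal T$ has no infinite branch, and Theorem \ref{T:dst}(4) applies.
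\end{proof}

\end{document}
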